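# Horizon-Free Minimax Rates for Black-Box Search over Priority Lists in Markovian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal policy of a discounted Markovian bandit ranks the states by their Gittins indices. We study a learner that never sees a state or a transition. In each episode it submits a priority list, which may leave some states unserved, and observes a noisy value of the normalized return. For independent arms with $S$ states in total and rewards in $[0,1]$, our algorithm RGI finds an $\epsilon$-optimal ranking in $\tilde O(S^3/\epsilon^2)$ episodes and has regret $\tilde O(Sn^{2/3})$ over $n$ episodes. These bounds hold for all initial distributions and do not depend on the discount factor. Under Gaussian noise, and in the worst case over the discount factor, both are optimal up to logarithmic factors when $S^3\le n\le e^{(S-33)/3}$. We also show that, for discount factors near one, no kernel gives Bayesian optimization a polynomial guarantee over a norm ball that contains all bandit objectives.

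**Index Terms**—Multi-armed Bandits, Gittins Index, Black-box Optimization, Minimax Rates

## I. Introduction

A Markovian multi-armed bandit consists of $K$ independent Markov chains, called arms. At each step one arm is pulled. It pays a reward and changes state, while the other arms stay frozen. The joint state space is exponentially large, but Gittins and Jones [1] showed that the discounted reward is maximized by a fixed priority order on the states of the individual arms. Whittle [2] derived this result by offering each arm a retirement reward, and Weber [3] derived it by imposing a decreasing charge for play.

When the chains are unknown, the order has to be learned. Duff [4] applied Q-learning to the restart formulation. Dhankhar, Mishra and Bodas [5] used the retirement formulation to obtain the lighter algorithms QGI and DGN. Model-based methods with regret or convergence guarantees appear in [6], [7]. All these methods observe the transitions. In their conclusion, the authors of [5] ask whether a black-box method, such as Bayesian optimization, can instead search the space of rankings with few samples.

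There are two obstacles. First, $S$ states can be ranked in $S!$ ways. Second, demoting a state hides everything that lies behind it, so the objective has large plateaus. For general Markov decision processes, Zhuo, Gupta and Nagarajan [8] show that learning from returns alone has a cost exponential in the horizon, and they improve this for ordered processes. Polynomial $\sqrt n$ regret is known for the prophet and Pandora's box problems [9], and local search applies to non-preemptive job orders [10]. These special cases have a known transition structure, whereas ours is an arbitrary unknown graph. Hira et al. [11] treat Markovian arms with hidden states, but compete with the best single arm.

In this work we determine, up to logarithms, the best possible guarantees that do not depend on the discount factor. The main contributions are as follows.

- We give an algorithm that evaluates $\tilde O(S)$ priority lists, stores $O(S)$ numbers, and finds an $\epsilon$-optimal ranking in $\tilde O(S^3/\epsilon^2)$ episodes (Theorem 1). It needs no mixing, reachability or index-gap assumption. Its trial lists may omit states. For three or more identical arms, complete rankings suffice at a larger polynomial cost (Proposition 1).
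- We prove matching lower bounds under Gaussian noise, for horizons that grow polynomially with $n$ (Theorem 2). Up to logarithms, the minimax loss is $\sqrt{S^3/n}$ and the minimax regret is $Sn^{2/3}$ when $S^3\le n\le e^{(S-33)/3}$.
- For discount factors near one, we show that optimizing uniformly over any symmetric convex class containing the bandit objectives takes $e^{\Omega(\sqrt S)}$ episodes, at accuracy of order $S^{-1/4}$ (Theorem 3). This covers the norm balls of every kernel.

Several ingredients are classical. Ranking from the lowest index upwards goes back to Klimov [12] and to Bertsimas and Niño-Mora [13]. Lazy re-evaluation is due to Minoux [14]. Our count of evaluations follows Radzik's analysis of Newton's method for ratios [15], and our optimality certificate is an approximate form of Weber's charges [3]. The new parts are a rule that stops stale noisy estimates from compounding, the construction of retirement rewards from the unknown arms themselves, and the hard instances.

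Section II sets up the problem. Section III presents RGI, Section IV gives the lower bounds, and Section V treats Bayesian optimization. The proofs are in the Appendix.

## II. Preliminaries on the Gittins index

There are $K\ge2$ arms with disjoint state spaces $\mathcal S^i$. Write $N_i=|\mathcal S^i|$ and $S=\sum_iN_i$. Each arm has its own transition matrix and initial distribution, and the arms are independent. Pulling an arm in state $x$ pays $r(x)\in[0,1]$. For $\gamma\in(0,1)$, the value of a policy is

$$J=(1-\gamma)\,\mathbf E\sum_{t\ge0}\gamma^tr_t\in[0,1].$$

Let $J^*$ be the maximum over all history-dependent policies. It is attained by pulling an arm whose state has the largest Gittins index

$$G(x)=\sup_{\tau>0}\frac{\mathbf E_x\sum_{t<\tau}\gamma^tr(X_t)}{\mathbf E_x\sum_{t<\tau}\gamma^t},$$

where $\tau$ ranges over stopping times of that arm's chain $(X_t)$.

**The black box:** A *list* $\pi$ is an ordered subset of the $S$ states. It pulls the arm whose current state is highest in the list. If no current state is listed, it halts and earns nothing more. A list of all $S$ states is a *complete ranking*.

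The learner knows only the state spaces. In episode $t$ it chooses a list $\pi_t$ and observes $J(\pi_t)$ plus noise. Given the past, the noise is centered and 1-sub-Gaussian. The realized normalized return of an episode is one such observation. After $n$ episodes the learner outputs a list $\hat\pi$. Its *loss* is $J^*-J(\hat\pi)$ and its *regret* is $\sum_{t\le n}(J^*-J(\pi_t))$.

**Discounting as termination:** Give each arm an independent lifetime $\zeta$ with $\mathbf P(\zeta\ge t)=\gamma^t$. Call $\Gamma=(X_0,\dots,X_\zeta)$ its *path* and $Y=r(X_\zeta)$ its *prize*. End the episode when some arm is pulled for the $(\zeta+1)$-th time, and say that this arm *wins*. Each pull ends the episode with probability $1-\gamma$. Hence $J$ is the expected prize of the winner, counted as zero if the policy halts first.

Under a list, an arm cannot win if its path contains an unlisted state. Among the other arms, *the winner is the one whose lowest state on its path is highest*. Indeed, no rival can be pulled in its own lowest state while that arm is unfinished.

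For a set $C$ of states of one arm, define

$$R(C)=\mathbf E[Y;\Gamma\subseteq C],\qquad T(C)=\mathbf P(\Gamma\subseteq C).$$

For $x\in C$, let $h_C(x)$ be the probability that $\Gamma$ reaches $x$ before leaving $C$. The Markov property gives

$$\begin{aligned}a_C(x)&:=R(C)-R(C\setminus x)=h_C(x)\,\mathbf E_x[Y;\Gamma\subseteq C],\\ b_C(x)&:=T(C)-T(C\setminus x)=h_C(x)\,\mathbf P_x(\Gamma\subseteq C).\end{aligned}\tag{1}$$

Thus $0\le a_C(x)\le b_C(x)\le1$. Neither $h_C(x)$ nor $b_C(x)$ increases when $C$ shrinks. We write $V_i=J(\mathcal S^i)=\mathbf EY_i$ for the value of always pulling arm $i$.

## III. RGI: Ranking search for Gittins index

**The retirement formulation:** The black box offers no retirement reward, but the other arms can supply one. Fix an arm, and let $\rho$ be a list of states of the other arms. We call $\rho$ a *reference*. Let $(C,\rho)$ be the list that places $C$ above $\rho$. Then

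$$J(C)=R(C),\qquad J(C,\rho)=R(C)+(1-T(C))J(\rho).\tag{2}$$

Let $\hat J\in[0,1]$ denote an estimate of $J$ with error at most $\xi=\eta/6$, and suppose $v=\hat J(\rho)>0$. To *probe* $x$ in $C$ is to compute

$$\hat a=\hat J(C)-\hat J(C\setminus x),\qquad \hat b=\frac{\hat a-\hat J(C,\rho)+\hat J(C\setminus x,\rho)}{v}.$$

By (2), the errors are at most $2\xi$ and $5\xi/v$. In particular,

$$|\hat a-a_C(x)|\le\eta,\qquad|\hat b-b_C(x)|\le\eta/v.\tag{3}$$

**Scoring one arm:** Against a retirement reward $\lambda$, keeping $x$ in $C$ is worth $a_C(x)-\lambda b_C(x)$. Algorithm 1 probes the state with the lowest score. It either deletes that state or raises its score by a cautious Newton step.

> **Algorithm 1** Scores for one arm, given $\eta$ and $v$
>
> Start with all states in $C$. Set $g(x)=0$, $\sigma(x)=1$ and $\Delta(x)=0$ for all $x$. While $C\ne\emptyset$:
>
> 1. Choose $x\in C$ with the least score $g(x)$. Put $\lambda=g(x)$ and $\vartheta=\eta(1+\lambda/v)$.
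> 2. Probe $x$ in $C$. Put $b^-=\max\{0,\hat b-\eta/v\}$ and $b^+=\hat b+\eta/v$.
> 3. Set $\sigma(x)\leftarrow\min\{\sigma(x)-\Delta(x)b^-,\ \hat a-\lambda\hat b+\vartheta\}$.
> 4. If $\sigma(x)\le4\vartheta$, delete $x$ from $C$. Otherwise set $\Delta(x)\leftarrow(\sigma(x)-2\vartheta)/b^+$ and $g(x)\leftarrow g(x)+\Delta(x)$.

The first term in step 3 is what controls the number of probes. Errors made in deleting other states can raise the apparent worth of $x$ again and again. That term ignores such increases, and Appendix A shows that ignoring them is harmless.

We *merge* the arms by sorting all states in decreasing order of score. Ties are broken first by arm number and then in favor of later deletion. For the resulting ranking $\pi$, let $\pi_I$ be its restriction to a set $I$ of arms.

**Building the references:** A reference of small value amplifies the noise in (3), and every single arm may be worth far less than $J^*$. RGI therefore uses rankings of small groups of arms to double the value of its reference repeatedly.

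> **Algorithm 2** RGI, with $\eta=\epsilon/(640S)$
>
> 1. Estimate every $V_i$ and number the arms so that $\hat V_1\ge\hat V_2\ge\cdots$. Set $\rho=\mathcal S^2$ and $u=\hat V_2$. If $u<\eta$, go to step 6.
> 2. Give arm 1 the reference $\rho$, with $v_1=u$. Give each arm $i\ge2$ whichever of $\mathcal S^1$ and $\rho\setminus\mathcal S^i$ has the larger estimate, with $v_i=\max\{\hat V_1,\hat J(\rho\setminus\mathcal S^i)\}$.
> 3. Run Algorithm 1 on every arm and merge the results into $\pi$.
> 4. Split arms $2,\dots,K$ into consecutive groups. Open a new group whenever the next arm would take the current nonempty group above $u/(32\eta)$ states.
> 5. If some group $I$ has $\hat J(\pi_I)\ge2u$, set $\rho=\pi_I$ and $u=\hat J(\pi_I)$, and go to step 2.
> 6. If $u>64\eta S$, return $\pi$. Otherwise return a complete ranking with the states of arm 1 first.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. For every bandit of Section II, with probability at least $1-\delta$, RGI returns a complete ranking with loss at most $\epsilon$. It stores $O(S)$ numbers, evaluates $O(S\log^2(S/\epsilon))$ lists, and uses*

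$$O\!\left(\frac{S^3}{\epsilon^2}\log^2\frac S\epsilon\,\log\frac S{\epsilon\delta}\right)$$

*episodes. Given a budget of $n\ge2$ episodes, it can be tuned to have expected loss $O\big(\sqrt{S^3\log^3n/n}\big)$, or to have expected regret $O(Sn^{2/3}\log n)$. All constants are absolute.*

The number of lists is nearly linear, although the model can have order $S^2$ parameters. The guarantee concerns the value from the given initial distributions. It says nothing about the indices of states that are almost never reached.

In the homogeneous setting emphasized in [5], halting can be avoided altogether. The trial rankings may still treat the arms differently.

**Proposition 1.** *Suppose $K\ge3$ and all arms have the same transitions, rewards and initial distribution. Then loss at most $\epsilon$ is attainable with probability $1-\delta$ in $\tilde O(S^5/\epsilon^4)$ episodes, evaluating only complete rankings.*

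### A. Elementary example

Let $\gamma=1/2$. One arm starts in a state $x$ with reward $0.6$. It moves with equal probability to one of two absorbing states $y,z$, both with reward $0$. A second arm always pays $0.5$.

Ranking $x,y,z$ above the second arm gives value $0.3$. Demoting $y$ alone gives $0.425$, while demoting $x$ gives $0.5$. Greedy search therefore demotes $x$, after which the positions of $y$ and $z$ have no visible effect. The optimum, $0.55$, keeps $x$ and demotes $y$ and $z$.

With exact values, Algorithm 1 first finds $(a,b)=(0.3,1)$ for $x$ and raises its score to $0.3$. It then deletes $y$ and $z$ at score $0$. A new probe of $x$ gives $(a,b)=(0.3,0.5)$, and the score rises to $G(x)=0.6$.

## IV. Lower bounds for ranking search

RGI studies one arm at a time and separates exploration from exploitation. One might hope to do better by testing many arms in each episode, or by exploring only among nearly optimal lists. In the worst case, neither improves the rates by more than logarithmic factors.

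**Theorem 2.** *Let the noise be standard Gaussian. Let $k,L,n$ be positive integers with $n\ge4k^3L^2$. Put $m=\lceil3\ln n\rceil+29$ and suppose $1-\gamma\le2^{-m-1}$. Consider bandits with deterministic initial states, $k$ arms of $Lm+2$ states each, and one arm with a single state. For every learner, the worst case over these bandits satisfies*

$$\mathbf E[\text{loss}]\ge\frac{k^{3/2}L}{182\sqrt n},\qquad \mathbf E[\text{regret}]\ge\frac{kL^{2/3}n^{2/3}}{41}.$$

In the hard instances, an arm usually visits a uniformly random subset of $m$ states and then uses up the episode without reward. Demoting any $d$ of these states reduces the chance of this to $2^{-d}$, whichever states are chosen. Occasionally the arm instead reaches a prize through a hidden subset of the same states. To test many arms in one episode, the learner must demote many states of each. Until it knows the hidden subsets, this also blocks the prizes that would reveal them.

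Taking $L=1$ and $k=\lfloor(S-1)/(m+2)\rfloor$ gives the following.

**Corollary 1.** *Let the noise be standard Gaussian and let $S^3\le n\le e^{(S-33)/3}$. Over all discount factors and all bandits with at most $S$ states, the minimax expected loss is $\sqrt{S^3/n}$ and the minimax expected regret is $Sn^{2/3}$, up to constants and powers of $\log n$.*

With $k=L=1$ and $\gamma=1-2^{-m-1}$, both $S$ and $\log\frac1{1-\gamma}$ are $O(\log n)$. Hence no learner in this model has regret $\mathrm{poly}\big(S,\log\frac1{1-\gamma}\big)\,n^\alpha$ with $\alpha<2/3$. Bounds of order $\sqrt n$ with a polynomial dependence on $1/(1-\gamma)$ are not excluded.

## V. Application in Bayesian optimization

Bayesian optimization over permutations starts from a kernel on rankings [16], [17]. The standard worst-case guarantees for kernel methods hold uniformly over a ball of the reproducing kernel Hilbert space [18]. To cover every bandit, the ball must contain every bandit objective. Such a ball is convex and symmetric, and these two properties already make it too large.

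**Theorem 3.** *Let $N\ge2$, $\ell=\lfloor\sqrt{N/2}\rfloor$ and $\gamma^N\ge1/2$. Fix two arms, with $N+1$ states and one state. Let $\mathcal F=-\mathcal F$ be a convex set of functions on lists that contains the objective $J$ of every bandit on these state spaces with discount $\gamma$. For every learner making $n\ge1$ evaluations with standard Gaussian noise, some $f\in\mathcal F$ has*

$$\mathbf E\big[\max f-f(\hat\pi)\big]\ge\frac1{32\sqrt\ell}-\sqrt{n2^{-\ell}}.$$

*The same holds when the domain is restricted to complete rankings.*

Thus accuracy $cN^{-1/4}$ over the ball, for a small constant $c$, requires $e^{\Omega(\sqrt N)}$ evaluations whatever the kernel. On the bandit objectives themselves, Theorem 1 gives a polynomial bound. Theorem 3 concerns guarantees that are uniform over the ball. It does not say that a particular Bayesian optimization routine fails on a particular bandit.

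## VI. Conclusion

Black-box search over priority lists finds a near-optimal policy for a Markovian bandit at a cost that does not depend on the horizon. Up to logarithms, and in the setting of Corollary 1, the best such guarantees are $S^3/\epsilon^2$ episodes and regret $Sn^{2/3}$. Membership in a kernel ball cannot give a polynomial guarantee.

Three questions remain open. For $K$ arms of $N$ states each, our sample bounds are $K^3N^2/\epsilon^2$ and $K^3N^3/\epsilon^2$ up to logarithms, so they match in terms of $S$ but not for every pair $(K,N)$. The rates for a fixed discount factor may be smaller. Finally, we do not know whether complete rankings alone suffice for arbitrary heterogeneous arms.

## Appendix

### A. Analysis of one arm

Once Algorithm 1 has finished, let $Z$ be the least final score on the path $\Gamma$. Put $e(y)=\mathbf E_y[Y-Z]$.

**Lemma 1.** *Let $\eta,v\in(0,1]$ and suppose that every probe satisfies (3). Then Algorithm 1 probes each state $O(\log\frac2{\eta v})$ times and returns scores in $[0,1]$. Moreover:*

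*(a) $e(y)\ge0$ for every state $y$.*

*(b) For every set $C$ that occurs during the run, including $\emptyset$,*

$$\mathbf E[Y-Z;\ \Gamma\not\subseteq C]\le4\eta\sum_{y\notin C}\big(1+g(y)/v\big).$$

*Proof.* **Step sizes.** At a probe of $y$, write $a=a_C(y)$ and $b=b_C(y)$. By (3), $\hat a-\lambda\hat b$ is within $\vartheta$ of $a-\lambda b$. If $y$ is not deleted, then $a-\lambda b\ge\sigma-2\vartheta>0$. Hence $b^+\ge b>0$, and the new step satisfies

$$0<\Delta\, b\le a-\lambda b\le(1-\lambda)b.\tag{4}$$

So scores increase and remain in $[0,1]$.

**Number of probes.** Consider the probes of $y$ that do not delete it. Along them $b$ and $\sigma$ do not increase, and $4\eta<\sigma\le1$.

The probes with $b>4\eta/v$ come first. For these, $b^-\ge b/2$ and $b^+\le3b/2$, so $\Delta\ge\sigma/(3b)$. Two consecutive probes of this kind therefore satisfy

$$\sigma'\le\sigma\Big(1-\frac{b'}{6b}\Big).$$

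Either $b'\le b/2$ or $\sigma'\le\frac{11}{12}\sigma$. There are thus $O(\log\frac2\eta)$ such probes.

If $b\le4\eta/v$, then $b^+\le6\eta/v$ and $\Delta\ge2\vartheta/b^+\ge(v+\lambda)/3$. So $v+g(y)$ grows by a factor of at least $4/3$. This happens $O(\log\frac2v)$ times.

**Two relations.** The least score in $C$ never decreases. Hence, at a probe with set $C$ and level $\lambda$, final scores are at least $\lambda$ inside $C$ and at most $\lambda$ outside $C$. Define

$$F_y(\lambda)=\mathbf E_y[Y-\min(\lambda,Z)],$$

$$H_C(y)=\mathbf E_y\big[e(\text{first state of }\Gamma\text{ outside }C);\ \Gamma\not\subseteq C\big].$$

If $\Gamma\subseteq C$, then $\min(\lambda,Z)=\lambda$. Otherwise $\min(\lambda,Z)$ is the least score on the part of the path that starts at the first exit. By (1) and the Markov property,

$$h_C(y)\,[F_y(\lambda)-H_C(y)]=a_C(y)-\lambda b_C(y).\tag{5}$$

Suppose the next probe of $y$ has set $C'$ and level $\lambda+\Delta$. The difference $\min(\lambda+\Delta,Z)-\min(\lambda,Z)$ lies in $[0,\Delta]$. It equals $\Delta$ when $\Gamma\subseteq C'$ and vanishes when $\Gamma\not\subseteq C$. Therefore

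$$\Delta\,\mathbf P_y(\Gamma\subseteq C')\le F_y(\lambda)-F_y(\lambda+\Delta)\le\Delta\,\mathbf P_y(\Gamma\subseteq C).\tag{6}$$

Also $F_y(g(y))=e(y)$ at the final score, because a path from $y$ has $Z\le g(y)$.

**Part (a).** Use induction in the order of deletion. If $y$ is deleted at its first probe, then $g(y)=0$ and $e(y)=\mathbf E_yY\ge0$. Otherwise consider its last probe but one, at which $h_C(y)>0$. By (4), (5) and (6),

$$e(y)\ge H_C(y)+\frac{a-\lambda b-\Delta\, b}{h_C(y)}\ge H_C(y).$$

The states outside $C$ were deleted before $y$, so $H_C(y)\ge0$.

**The meaning of $\sigma$.** We claim that after each probe of $y$, with set $C$ and level $\lambda$,

$$h_C(y)\,[F_y(\lambda)-H_A(y)]\le\sigma(y),\tag{7}$$

where $A$ is the set used at this probe or at some earlier probe of $y$.

If the second term attains the minimum in step 3, take $A=C$ and use (5). The same choice works at the first probe, since $a-\lambda b\le1$. In the remaining case, keep the set $A$ from the previous probe. Let $(C,\lambda,\sigma)$ now refer to that probe and $(C',\lambda+\Delta)$ to the present one. By (1) and (6),

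$$\begin{aligned}h_{C'}(y)[F_y(\lambda+\Delta)-H_A(y)]&\le h_{C'}(y)[F_y(\lambda)-H_A(y)]-\Delta\, b_{C'}(y)\\&\le\sigma-\Delta\, b^-.\end{aligned}$$

The last step uses $0\le h_{C'}(y)\le h_C(y)$ and $\sigma>0$. This proves (7).

**Part (b).** Let $C_y$ be the set at the probe that deletes $y$. Let $A_y\supseteq C_y$ be the set given by (7) at that probe, and put $d(y)=e(y)-H_{A_y}(y)$. Then

$$h_{C_y}(y)\,d(y)\le4\eta\big(1+g(y)/v\big).\tag{8}$$

Follow the path $\Gamma$. Let $y_1$ be its first state outside $C$. Let $y_{j+1}$ be its first state outside $A_{y_j}$ after $y_j$. The sequence stops when there is no such state.

Each $y_j$ is deleted before every state that precedes it on the path. This is clear for $y_1$. If it holds for $y_j$, then all states preceding $y_{j+1}$ lie in $A_{y_j}$, so it holds for $y_{j+1}$. Hence the $y_j$ are distinct and lie outside $C$. Moreover, a state $y$ occurs among them with probability at most $h_{C_y}(y)$.

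On the event $\Gamma\not\subseteq C$, the least score is attained at or after $y_1$. Apply the Markov property at $y_1,y_2,\dots$, each time using $e(y)=d(y)+H_{A_y}(y)$. This gives

$$\mathbf E[Y-Z;\Gamma\not\subseteq C]=\mathbf E\sum_jd(y_j)\le\sum_{y\notin C}h_{C_y}(y)\max\{d(y),0\}.$$

Now use (8). ∎

### B. Proof of Theorem 1

For a set $I$ of arms, define

$$\Phi_I=\mathbf E\max_{i\in I}Z_i,\qquad\Psi_I=\Phi_I+\sum_{i\in I}\mathbf E[Y_i-Z_i],$$

with $\Phi_\emptyset=0$. Lemma 1(a) gives $\Phi_I\le\Psi_I$. Also $\Phi$ is monotone, $\Psi$ is subadditive over disjoint sets, and $\Psi_{\{i\}}=V_i$. Write $[K]=\{1,\dots,K\}$.

**Lemma 2.** *Suppose each arm $i$ is scored under the conditions of Lemma 1, with parameters $\eta$ and $v_i$. Then $J^*\le\Psi_{[K]}$, and for every nonempty $I$,*

$$J(\pi_I)\ge\Psi_I-4\eta\sum_{i\in I}N_i\big(1+\Phi_{I\setminus i}/v_i\big).\tag{9}$$

*Proof.* Under any policy, the prize collected is at most

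$$\max_iZ_i+\sum_i(Y_i-Z_i)-\sum_i(Y_i-Z_i)\mathbf 1\{i\text{ does not win}\}.\tag{10}$$

Condition on the history up to the end of the episode. An arm $i$ that has not won rests in some state $y$, and its remaining path is a fresh path from $y$. Its value $Z_i$ is at most the least score on that remainder. So the conditional mean of $Y_i-Z_i$ is at least $e(y)\ge0$. Taking expectations in (10) gives $J^*\le\Psi_{[K]}$.

Under $\pi_I$, the winner has the largest $Z_i$ in $I$. So (10), restricted to $I$, equals the prize. If $|I|=1$, then (9) is immediate. Otherwise fix $i\in I$ and condition on the paths of the other arms in $I$. Let $z$ be the highest of their lowest states, so that $g(z)=\max_{j\in I\setminus i}Z_j$.

Arm $i$ wins exactly when $\Gamma_i\subseteq C$, where $C$ is its set of states ranked above $z$. By the merging rule, $C$ occurs in the run of Algorithm 1. The states of arm $i$ outside $C$ have scores at most $g(z)$. Lemma 1(b) therefore bounds the conditional mean of the $i$-th subtracted term in (10) by $4\eta N_i(1+g(z)/v_i)$. Averaging gives (9). ∎

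We now prove the theorem. Assume for the moment that all estimates have error at most $\xi=\eta/6$.

**Immediate exit.** Suppose $u<\eta$ in step 1. The prize is at most $\sum_iY_i$, so $J^*\le\sum_iV_i\le V_1+2\eta S$. The output has value $V_1$ and is $\epsilon$-optimal. From now on $u\ge\eta$.

**The references.** Removing arm $i$ from a list does not change the winner unless $i$ was the winner. Hence $J(\rho\setminus\mathcal S^i)\ge J(\rho)-V_i$. Since $\hat V_i\le\hat V_1$,

$$\hat J(\rho\setminus\mathcal S^i)+\hat V_1\ge u-3\xi\ge u/2.$$

So $v_i\ge u/4$ for every $i$. The list $\rho$ never contains a state of arm 1, so every reference avoids the arm being probed. Thus (3) holds. The value $u\le1$ at least doubles between rounds, so there are at most $1+\log_2(1/\eta)$ rounds.

**The last round.** Here every group has $J(\pi_I)\le2u+\xi$. A group with several arms has at most $u/(32\eta)$ states. For such a group, (9) gives

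$$J(\pi_I)\ge\Psi_I-\frac u8\Big(1+\frac{4\Psi_I}u\Big)=\frac{\Psi_I}2-\frac u8.$$

Hence $\Psi_I\le5u$. This also holds for a group with one arm, where $\Psi_I=J(\pi_I)$.

Any two consecutive groups together have more than $u/(32\eta)$ states. So there are at most $1+64\eta S/u$ groups, and subadditivity gives

$$\Psi_{[K]\setminus1}\le5u+320\eta S.$$

If $u\le64\eta S$, then $J^*\le V_1+640\eta S=V_1+\epsilon$, and the output has value $V_1$.

If $u>64\eta S$, then $\Psi_{[K]\setminus1}\le10u$. Hence $\Phi_{[K]\setminus1}\le10v_1$. For $i\ge2$,

$$\Phi_{[K]\setminus i}\le\Psi_{[K]}\le\hat V_1+\xi+10u\le45v_i.$$

Lemma 2 now gives $J^*-J(\pi)\le184\eta S\le\epsilon$.

**Cost.** Since $v_i\ge\eta/4$, Lemma 1 bounds the total number of estimates by some $Q=O(S\log^2(1/\eta))$. Form each estimate by averaging $\lceil2\xi^{-2}\ln(2Q/\delta)\rceil$ fresh episodes and clipping to $[0,1]$. By the sub-Gaussian tail bound and a union bound, all estimates are accurate with probability at least $1-\delta$.

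If the algorithm requests more than $Q$ estimates or meets an undefined step, stop it and return any ranking. This happens only if some estimate is inaccurate. The episode bound follows. The memory holds a constant number of lists and a constant number of values per state.

Finally set $\delta=\epsilon$, so that the expected loss is at most $2\epsilon$. For the loss bound, take $\epsilon$ to be a large constant times $\sqrt{S^3\log^3n/n}$. For the regret bound, take $\epsilon=Sn^{-1/3}\log n$ and play the output in all remaining episodes. Exploration then lasts $O(Sn^{2/3}\log n)$ episodes, and the rest contribute at most $2n\epsilon$. If either choice gives $\epsilon\ge1$, the corresponding bound is trivial. ∎

### C. Proof of Proposition 1

A list that contains all states of some arm never halts. Appending the missing states at the bottom does not change its behavior, so it can be evaluated as a complete ranking. We use only such lists.

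Let $V=\mathbf EY$, $V(y)=\mathbf E_yY$ and $h(y)=\mathbf P(y\in\Gamma)$. By (1) and (2), the list $\rho_y=(\mathcal S^2\setminus y,\mathcal S^3)$ satisfies

$$D_y:=J(\rho_y)-V=h(y)\,(V-V(y)).$$

An optimal policy can be taken never to halt. A losing arm rests in $y$ with probability at most $h(y)$. Therefore

$$J^*-V=\sum_i\mathbf E[V-Y_i;\ i\text{ does not win}]\le K\sum_y\max\{D_y,0\}.$$

Estimate every $D_y$ within $\epsilon/(4S)$. If all estimates are at most $\epsilon/(2S)$, then always pulling one arm is $\epsilon$-optimal.

Otherwise we have found a state $y$ with $D_y\ge\epsilon/(4S)$. For $C\subseteq\mathcal S^1$, equation (2) gives

$$1-T(C)=\frac{J(C,\rho_y)-J(C,\mathcal S^3)}{D_y},\qquad R(C)=J(C,\mathcal S^3)-(1-T(C))V.$$

Estimates of $J$ within $c\epsilon^2/S^2$, for a small absolute constant $c$, thus provide (3) with $v=1$ and $\eta=\epsilon/(8S)$. Run Algorithm 1 on arm 1, and copy its scores and deletion order to the other arms. Lemma 2 bounds the loss by $8\eta S=\epsilon$. There are $\tilde O(S)$ estimates, each using $\tilde O(S^4/\epsilon^4)$ episodes. ∎

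### D. Proof of Theorem 2

We will choose a parameter $\mu$ with

$$(128n)^{-1/2}\le\mu\le1/(4k).\tag{11}$$

The choice of $m$ gives $(6/5)^m\ge16\sqrt{128n}$, so $(5/6)^m\le\mu/16$.

**The instances.** The one-state arm pays $1/2$. Each other arm has a start state, a goal state, and $L$ blocks of $m$ states. The goal pays $1$ and its other states pay $0$.

The $kL$ blocks receive independent random types. With probability $1/2$ a block is *blank*. Otherwise it has a *key* $U$, which contains each state of the block independently with probability $2/3$.

From its start state, an arm chooses one of its blocks uniformly. It scans the states of that block and visits each independently with probability $1/2$. A blank block is scanned in a fixed order, and the path then ends. In a keyed block, $U$ is scanned first. Then, with probability $\mu$, the path moves to the goal and ends there. Otherwise the remaining states are scanned and the path ends. Each part is scanned in a fixed order.

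Call a path *good* if it reaches the goal, and *null* otherwise. A null path visits a uniformly random subset of its block, whatever the type of the block.

This is a Markov chain with a substochastic transition matrix $M$. At each state $x$ it ends with probability $\kappa(x)\ge(1-\mu)2^{-m}\ge1-\gamma$. To realize it as an arm, set

$$P(x,y)=\frac{(1-\gamma)M(x,y)}{\gamma\,\kappa(x)}\qquad(y\ne x),$$

and put the remaining probability on a self-loop. These entries sum to at most one because $\kappa(x)\ge1-\gamma$. With repetitions removed, the path $\Gamma$ of this arm has exactly the law described.

Below, expectations include the random types.

**The optimal value.** Rank the start states, the goals and the keys above the one-state arm, and everything else below it. A given arm has a good path with probability $\mu/2$, independently of the other arms. It has a null path lying wholly above the one-state arm with probability at most $(5/6)^m$. Therefore

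$$\mathbf EJ^*\ge\frac12+\frac12\big(1-(1-\mu/2)^k\big)-k(5/6)^m\ge\frac12+\frac{k\mu}8.\tag{12}$$

**Winning probabilities.** Fix a list and a block $j$. Let $p_j$ be the probability that its arm wins, given that it chooses $j$ and its path is null. This does not depend on the type of $j$. Let $q_j$ be the corresponding probability for a good path, when $j$ has key $U$. We claim that, with all other types fixed,

$$\mathbf E_U\,q_j^2\le p_j.\tag{13}$$

Condition on the paths of the other arms. Call a state *blocked* if it is unlisted, or lies below the lowest state of some fully listed rival path. If the start state is blocked, both conditional winning probabilities are zero. Otherwise let $D$ be the set of blocked states in block $j$. A null path wins with probability $2^{-|D|}$, and a good path with probability at most $2^{-|D\cap U|}$. Now

$$\mathbf E_U\,4^{-|D\cap U|}=\Big(\frac13+\frac23\cdot\frac14\Big)^{|D|}=2^{-|D|}.$$

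Jensen's inequality over the rival paths proves (13).

Put $\beta(\pi)=\frac1L\sum_{j\text{ blank}}p_j$. This is the probability that a path through a blank block wins, so $\beta\le1$. Null paths pay nothing, so

$$J(\pi)\le\frac12+\frac\mu{2L}\sum_{j\text{ keyed}}q_j-\frac{\beta(\pi)}2.\tag{14}$$

By the *transcript* we mean the learner's lists, observations and output. Any list $\pi$ determined by the transcript satisfies

$$\frac1{kL}\sum_j\mathbf E[p_j(\pi)\mid j\text{ blank}]=\frac2k\,\mathbf E\beta(\pi).\tag{15}$$

**Information.** We use two standard facts [19]. For objectives $J,J'$ observed with standard Gaussian noise, the Kullback–Leibler divergence between the transcript laws is

$$\frac12\,\mathbf E_J\sum_t\big(J(\pi_t)-J'(\pi_t)\big)^2.$$

Also, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

Changing block $j$ from blank to keyed replaces a null path by a good one with probability $\mu/L$. The prize can change only if one of these two paths wins. So $J$ changes by at most $(\mu/L)(p_j+q_j)$. By (13), the mean square of this change over $U$ is at most $4\mu^2p_j/L^2$.

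Put

$$B=\sum_{t\le n}\mathbf E\beta(\pi_t),\qquad B_0=\frac{kL^2}{128\mu^2}.$$

Take the divergence from the law with $j$ blank to the law with key $U$. Average it over $U$, the other types, and $j$. By (15), this average is at most $4\mu^2B/(kL^2)$. The corresponding average total variation distance $\theta$ therefore satisfies

$$\theta\le\tfrac18\sqrt{B/B_0}.$$

**Value of the learner's lists.** Let $\pi$ be determined by the transcript. Since $q_j\in[0,1]$, we may compute its mean under the law with $j$ blank at an average cost of $\theta$. Under that law, $\pi$ is independent of $U$. By (13), (15) and Jensen's inequality,

$$\frac1L\,\mathbf E\sum_{j\text{ keyed}}q_j\le\frac k2\Big(\sqrt{2\,\mathbf E\beta(\pi)/k}+\theta\Big).$$

Insert this in (14), and use $\frac\mu4\sqrt{2k\,\mathbf E\beta}\le\frac14\mathbf E\beta+\frac18k\mu^2$. Together with (12) and $\mu\le1/4$, this yields

$$\begin{aligned}\mathbf E[J^*-J(\pi)]&\ge\frac{k\mu}8(1-\mu-2\theta)+\frac{\mathbf E\beta(\pi)}4\\&\ge\frac{k\mu}{32}\Big(3-\sqrt{B/B_0}\Big)+\frac{\mathbf E\beta(\pi)}4.\end{aligned}\tag{16}$$

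**Loss.** Take $\mu=L\sqrt{k/(128n)}$. Then $B\le n=B_0$, and (16) bounds the expected loss below by $k\mu/16$.

**Regret.** Take $\mu=(L^2/(16n))^{1/3}$, so that $nk\mu=8B_0$. Sum (16) over the $n$ episodes and use $\sqrt z\le1+z$. The expected regret is at least

$$\frac{nk\mu}{32}\Big(2-\frac B{B_0}\Big)+\frac B4=\frac{nk\mu}{16}.$$

Both choices of $\mu$ satisfy (11), because $n\ge4k^3L^2$. The stated constants follow from $16\sqrt{128}<182$ and $16^{4/3}<41$. Each bound holds on average over the types, and hence for some instance. ∎

### E. Proof of Theorem 3

We build a function that is nearly zero on most lists by taking a signed average of path indicators. This cancellation is in the spirit of approximate inclusion–exclusion [20].

Name the states of the first arm $1,\dots,N$ and $\star$. Let the second arm pay $0$. Call a state *served* if it is listed and is not below the state of the second arm. For a list $\pi$, let $D\subseteq[N]$ be the set of unserved states. Let $\chi$ be the indicator that $\star$ is served.

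For $W\subseteq[N]$, let the first arm pass deterministically through $W$ with zero rewards. It is then absorbed in $\star$, which pays $\gamma^{-|W|}/2\le1$. This bandit has objective $\frac12\chi\,\mathbf 1\{D\cap W=\emptyset\}$.

Fix $U\subseteq[N]$ and $z\in[0,1]$. Let $W$ contain $U$, and each other state independently with probability $1-z$. By convexity,

$$\tfrac12\,\chi\,\mathbf 1\{D\cap U=\emptyset\}\,z^{|D|}\in\mathcal F.$$

For a standard Gaussian variable $\Xi$, expanding the power of the sine gives

$$q(d):=\mathbf E\sin^{2\ell}\!\big(\Xi\sqrt{d/N}\big)=\sum_{j=-\ell}^{\ell}c_j\,e^{-2j^2d/N},\qquad c_j=\frac{(-1)^j}{4^\ell}\binom{2\ell}{\ell+j}.$$

Here $\sum_j|c_j|=1$. Since $\mathcal F$ is convex and symmetric, it contains

$$f_U=\tfrac12\,\chi\,\mathbf 1\{D\cap U=\emptyset\}\,q(|D|).$$

This function takes values in $[0,1/2]$. Choose $U$ uniformly among the subsets of $[N]$.

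**The maximum is large.** The terms of $q(d)$ alternate in sign and decrease in size as $|j|$ grows. So for $d\ge N/2$,

$$q(d)\ge c_0(1-2/e)\ge\frac1{8\sqrt\ell},$$

where we used $c_0\ge1/(2\sqrt\ell)$. Some complete ranking has $\chi=1$ and $D=[N]\setminus U$. This set has at least $N/2$ elements with probability at least $1/2$. Hence $\mathbf E\max f_U\ge1/(32\sqrt\ell)$.

**Each fixed list has small mean value.** We have $q\le1$, and

$$q(d)\le(d/N)^\ell\,\mathbf E\,\Xi^{2\ell}\le(\ell d/N)^\ell.$$

If $d\le\ell$, then $q(d)\le2^{-\ell}$. If $d>\ell$, then $2^{-d}\le2^{-\ell}$. Every fixed list therefore satisfies

$$\mathbf E_Uf_U\le\tfrac12\,2^{-|D|}q(|D|)\le2^{-\ell-1},\qquad\mathbf E_Uf_U^2\le2^{-\ell-2}.$$

Compare $f_U$ with the zero objective, under which the transcript is independent of $U$. The average divergence is at most $n2^{-\ell-3}$, so the average total variation distance is at most $\frac14\sqrt{n2^{-\ell}}$. It follows that

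$$\mathbf Ef_U(\hat\pi)\le2^{-\ell-1}+\tfrac18\sqrt{n2^{-\ell}}\le\sqrt{n2^{-\ell}}.$$

Subtracting this from the bound on $\mathbf E\max f_U$ proves the claim for some $U$. The argument is unchanged when only complete rankings are allowed. ∎
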